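# The cost of following the regularization path of a bilevel variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence proof for the projection method of Anh, Long and Anh shows that its iterates follow a regularization path. We determine how fast any method, deterministic or randomized, can follow this path in the unconstrained minimum-norm case. The space is an infinite-dimensional Hilbert space, and the lower-level operator is 1-inverse strongly monotone with a zero in the unit ball. Suppose that accuracy $\varepsilon_i\le10^{-4}$ is required on finitely many parameter intervals $[2^{-i},2^{1-i}]$. The optimal number of operator evaluations is then of order $(\sum_i4^{\sigma i}\varepsilon_i^{-2})^{1/2}$, where $\sigma=1$ in general and $\sigma=1/2$ for gradients. Consequently, for the parameters $\alpha_k=(k+2)^{-\nu}$, $0<\nu<1$, no method with one evaluation per step improves the worst-case order of the tracking error of the projection method. For a 1-smooth convex function with a minimizer in the unit ball, solving all regularized problems with parameter in $[0,1]$ to objective accuracy $\varepsilon$ takes $\Theta(\sqrt{\varepsilon^{-1}\ln(1/\varepsilon)})$ evaluations as $\varepsilon\to0$.

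**MSC:** 65K10; 90C25; 90C60

**Keywords:** bilevel variational inequalities; regularization path; tracking error; oracle complexity; lower bounds

## 1 Introduction

Throughout, $\mathcal H$ is a separable infinite-dimensional real Hilbert space. Given a closed convex set $C\subset\mathcal H$ and an operator $G$, write $\operatorname{Sol}(G,C)$ for the solution set of the variational inequality of $G$ over $C$. The bilevel variational inequality asks for

$$x^*\in\operatorname{Sol}(G,C)\quad\text{with}\quad\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in\operatorname{Sol}(G,C).$$

For inverse strongly monotone $G$ and strongly monotone Lipschitz $F$, Anh, Long and Anh [1] studied the following scheme of hybrid steepest descent type [2]:

$$\begin{cases}y^k=\Pr_C(x^k-\lambda G(x^k)),\\ x^{k+1}=y^k-\mu\alpha_kF(y^k).\end{cases}\tag{1.1}$$

They proved strong convergence for solvable problems and suitable $\lambda,\mu$, provided that $\alpha_k\to0$, $\sum\alpha_k=\infty$ and

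$$\delta_k:=\left|\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\right|\to0.$$

Their proof compares $x^k$ with the fixed point $\xi^k$ of the $k$th iteration map. A weak compactness argument gives $\xi^k\to x^*$. The quantitative part of the proof is the tracking estimate

$$\|x^{k+1}-\xi^{k+1}\|\le(1-\tau\alpha_k)\|x^k-\xi^k\|+K\alpha_k\delta_k,\tag{1.2}$$

with constants $\tau,K>0$. Arguments of this kind go back to Halpern [3] and Lions [4], and they remain in use (see [5, 6]). We ask whether a different method could follow the points $\xi^k$ more closely for the same work.

We consider the minimum-norm case $F(x)=x$, $C=\mathcal H$, $\lambda=\mu=1$, under the first or both of the following conditions:

(A$_1$) $\langle G(x)-G(y),x-y\rangle\ge\|G(x)-G(y)\|^2$ for all $x,y$, and $G$ has a zero of norm at most 1.

(A$_2$) $G=\nabla g$ for a convex function $g$.

The *regularization path* $u(t)$, $t>0$, is defined by

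$$G(u(t))+tu(t)=0.$$

Thus $\xi^k=u(t_k)$ with $t_k=\alpha_k/(1-\alpha_k)$. Under (A$_2$), $u(t)$ minimizes $g_t:=g+\frac t2\|\cdot\|^2$. Put $\sigma=1$ when only (A$_1$) is assumed and $\sigma=1/2$ when both conditions are assumed.

The cost of one point of the path is well understood. For small $t$ and $\varepsilon$, it is of order $t^{-\sigma}\ln(1/\varepsilon)$ (see [7–9]). The number of points needed to represent a path has also been studied. Giesen *et al.* [10] showed that order $\varepsilon^{-1/2}$ points are sufficient, and in general necessary, for objective accuracy $\varepsilon$ (see also [11]). Zhu and Liu [12] reached that accuracy along the path with $O(\varepsilon^{-1}\ln(1/\varepsilon))$ gradient steps. Madden *et al.* [13] gave lower bounds for tracking when the objective itself changes with time.

These results do not determine the cost of the path of a fixed operator, because one evaluation may serve many values of $t$. For example, if $G$ is affine, then

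$$u(t)=t\sum_{k\ge1}(1+t)^{-k-1}(I-G)^k(0).$$

In that case $O(a^{-1}\ln(1/\varepsilon))$ evaluations give $u(t)$ within $\varepsilon$ for all $t\ge a$ at once.

We determine the worst-case cost up to absolute constants. If accuracy $\varepsilon_i\le10^{-4}$ is required on $\Lambda_i:=[2^{-i},2^{1-i}]$ for $i$ in a finite set $\mathcal I$ of positive integers, then the cost is of order

$$Q_\sigma:=\Big(\sum_{i\in\mathcal I}\frac{4^{\sigma i}}{\varepsilon_i^2}\Big)^{1/2}.\tag{1.3}$$

The lower bound allows randomization and imposes no linear span condition. For comparison, scheme (1.1) with $\delta_k=\varepsilon_i$ takes about $2^{i-1}/\varepsilon_i$ steps to cross $\Lambda_i$. Estimate (1.2) therefore leads to the sum of these numbers, whereas the optimum is of the order of their Euclidean norm.

For a uniform tolerance the two have the same order, and (1.1) is optimal in the class (A$_1$). When all intervals contribute equally, an adaptive method does better than this estimate. For the objective error under (A$_1$)–(A$_2$), this gives the exact order $\sqrt{\varepsilon^{-1}\ln(1/\varepsilon)}$. We are not aware of earlier matching bounds for the total number of evaluations in either class.

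Section 2 contains the model of computation, three lemmas and the adaptive algorithm. Section 3 proves (1.3) and derives its consequences.

## 2 Preliminaries

**Definition 2.1** A *method* chooses query points in $\mathcal H$ as measurable functions of a random seed and the earlier answers. The answer at $x$ is $G(x)$, together with $g(x)$ if $\sigma=1/2$. After its last query, the method returns a curve $\hat u$.

For a finite nonempty set $\mathcal I$ of positive integers and tolerances $\varepsilon_i>0$, let $N_\sigma$ be the least number of queries with which some method achieves

$$\|\hat u(t)-u(t)\|\le\varepsilon_i,\quad\forall t\in\Lambda_i,\ i\in\mathcal I,$$

with probability at least $1/2$, for every $G$ in the corresponding class.

**Property 2.2** Under (A$_1$), for all $t,t'>0$ and $x\in\mathcal H$,

(a) $(1+t)\|u(t)\|\le1$;

(b) $t\|x-u(t)\|\le\|G(x)+tx\|$;

(c) $t\|u(t)-u(t')\|\le|t-t'|\,\|u(t')\|$.

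These facts are standard. For (a), apply (A$_1$) to $u(t)$ and a zero of $G$ in the unit ball. Part (b) follows from the strong monotonicity of $G+tI$, and (c) is (b) with $x=u(t')$.

**Lemma 2.3** (see [8, 14, 15]) *Let $t\in(0,1]$ and $x\in\mathcal H$. With $O(t^{-\sigma})$ evaluations of $G$, one can compute a point $R_t(x)$ such that*

$$\|G(R_t(x))+tR_t(x)\|\le\frac t2\|x-u(t)\|.$$

*Hence $n\ge1$ successive applications of $R_t$ give a point $z$ with $\|G(z)+tz\|\le2^{-n}t\|x-u(t)\|$.*

*Proof* The map $S=(I-G)/(1+t)$ is nonexpansive and fixes $u(t)$. By [14], the iteration $z^0=x$, $z^{n+1}=(x+(n+1)Sz^n)/(n+2)$ satisfies

$$\|z^n-Sz^n\|\le\frac{2\|x-u(t)\|}{n+1}.$$

Since $G+tI=(1+t)(I-S)$, it suffices to take $n=\lceil8/t\rceil$.

Now let $f$ be convex with an $L$-Lipschitz gradient and a minimizer $u$. Starting from $x$, $n$ steps of Nesterov's method [8] give a point $z$ with

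$$f(z)-f(u)\le\frac{4L\|x-u\|^2}{(n+1)^2}.$$

Starting from $z$, $n$ steps of the method OGM-G [15] give a point $z'$ with

$$\|\nabla f(z')\|^2\le\frac{4L(f(z)-f(u))}{(n+1)^2}.$$

Both bounds hold in $\mathcal H$, by restriction to the span of $u$, the iterates and their gradients. Under (A$_2$), take $f=g_t$, $L=2$ and $n=\lceil4/\sqrt t\,\rceil$. The last assertion follows from Property 2.2(b). □

Call $x$ *$\rho$-accurate at $t$* if $\|G(x)+tx\|\le t\rho$. The next lemma gives a computable test for whether two accurate points describe the whole path between them.

**Lemma 2.4** *Assume (A$_1$).*

(a) *If $\rho\ge0$ and $x,x'$ are $\rho$-accurate at $t,t'$, respectively, then*

$$(\|x-x'\|-\rho)^2\le\rho^2+\frac{t-t'}{t+t'}\big(\|x'\|^2-\|x\|^2\big).\tag{2.1}$$

*In particular, $\|u(t)\|$ is nonincreasing in $t$.*

(b) *Suppose also that $\rho>0$ and $J=[t',t]\subset[a,2a]$. Set*

$$w_J:=\frac{(t-t')(\|x'\|^2-\|x\|^2)}{a\rho^2},\qquad W:=\max\{w_J,16\}.$$

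*For $s\in J$, let $\bar t$ be an endpoint nearest to $s$, and let $\bar x\in\{x,x'\}$ be the corresponding point. Then $\|\bar x-u(s)\|\le\rho\sqrt W$. If (A$_2$) holds and $w_J\le16$, then $g_s(\bar x)-\min g_s\le7a\rho^2$.*

*Proof* Monotonicity of $G$ gives

$$\frac{t+t'}2\|x-x'\|^2+\frac{t-t'}2\big(\|x\|^2-\|x'\|^2\big)=\langle tx-t'x',x-x'\rangle\le(t+t')\rho\|x-x'\|.$$

This is (2.1). For parameters in $[a,2a]$, it implies

$$(t-t')\big(\|x'\|^2-\|x\|^2\big)\ge-4a\rho^2.\tag{2.2}$$

For (b), write $u=u(s)$ and suppose that $\bar t=t$, so that $t-s\le s-t'$. Applying (2.2) to $u$ and $x'$, we get $(t-s)(\|x'\|^2-\|u\|^2)\ge-4a\rho^2$. Also $(t-s)(\|x'\|^2-\|x\|^2)\le a\rho^2W/2$. Subtraction gives

$$(\bar t-s)\big(\|u\|^2-\|\bar x\|^2\big)\le a\rho^2(W/2+4).\tag{2.3}$$

If $\bar t=t'$, the same inequality follows by applying (2.2) to $x$ and $u$. Now (2.1), applied to $\bar x$ and $u$, yields

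$$\|\bar x-u\|\le\rho\big(1+\sqrt{3+W/4}\big)\le\rho\sqrt W.$$

Under (A$_2$), strong convexity gives $g_{\bar t}(\bar x)-\min g_{\bar t}\le\bar t\rho^2/2\le a\rho^2$. If $W=16$, then by (2.3),

$$g_s(\bar x)-g_s(u)=g_{\bar t}(\bar x)-g_{\bar t}(u)+\frac{\bar t-s}2\big(\|u\|^2-\|\bar x\|^2\big)\le7a\rho^2.\qquad\square$$

The lower bound rests on a family of linear systems whose costs add up, although they share one operator. Let $b_1,b_2,\dots$ be the standard basis of $\ell^2$. For $d>m$, put

$$\mathcal D=\operatorname{span}(b_1,\dots,b_d),\qquad\mathcal E=\operatorname{span}(b_{m+1},\dots,b_{m+d}).$$

Let $U$ map $\mathcal D$ onto $\mathcal E$ by a uniformly distributed linear isometry, and let $Ub_k=b_{k+m}$ for $k>d$. Then $U^*U=I$, and $U^*b_j=0$ for $j\le m$. Given $r_1,\dots,r_m\in(0,1)$, define the unit vectors

$$y_j:=\gamma_j(I-r_jU)^{-1}b_j=\gamma_j\sum_{k\ge0}r_j^kU^kb_j,\qquad\gamma_j:=\sqrt{1-r_j^2}.\tag{2.4}$$

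Shift operators are the classical source of hard instances [8, 9], and rotational invariance is a standard tool for adaptive matrix-vector queries [16, 17]. A lower bound that grows with the number of requested eigenvectors appears in [16]. Here the systems have different parameters $r_j$, and we treat them together by comparison with the value $r=1$.

**Lemma 2.5** *Fix $m$, $r_1,\dots,r_m$ and an integer $q$ with*

$$0\le q<\frac14\sum_{j=1}^m\frac{1+r_j}{1-r_j}.$$

*Consider adaptive randomized procedures that use at most $q$ products with $U$ and at most $q$ products with $U^*$, and return $\hat y_1,\dots,\hat y_m$. The probability that $\|\hat y_j-y_j\|\le r_j/2$ for all $j$ tends to zero as $d\to\infty$, uniformly over such procedures.*

*Proof* Take an arbitrary procedure for each $d$. By fixing the seed, we may assume that it is deterministic. The symbol $o(1)$ denotes a quantity that tends to zero in probability.

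*Step 1: the revealed subspace.* We maintain a subspace $V\subset\mathcal D$, initially $\{0\}$, on which $U$ has been revealed. An object is *known* if it is a function of the data revealed so far.

To answer a query $Uz$, it is enough to reveal $Uv$, where $v\in\mathcal D\ominus V$ is a unit vector along the component of $z$ in that subspace. Call this a forward step. To answer $U^*z$, it is enough to reveal $v=U^*w$ for the analogous unit vector $w\in\mathcal E\ominus UV$. Call this a backward step. If the component vanishes, we use any known unit vector of the subspace. In both cases we add $v$ to $V$.

By invariance of the uniform distribution, conditionally on the revealed data, $U:\mathcal D\ominus V\to\mathcal E\ominus UV$ is again uniform. So each newly revealed vector is uniform on the unit sphere of a known subspace of dimension $d-O(1)$. This gives the following property.

(P) The projection of a newly revealed vector onto any previously known subspace of bounded dimension is $o(1)$.

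Call a vector *free* if it is known, is bounded independently of $d$, and lies within $o(1)$ of $\mathcal D\ominus V$. By (P), a free vector stays free after a backward step. The answer $Uv$ of a forward step is free after that step, by (P) applied to $V+\operatorname{span}(v,b_{d+1},\dots,b_{d+m})$.

*Step 2: a potential.* Start with $e_j=f_j=b_j$ for $j\le m$. Leave these vectors unchanged at backward steps. At a forward step, put $c_j=\langle e_j,v\rangle$ and $c_j'=\langle f_j,v\rangle$, and update

$$e_j\leftarrow e_j-c_jv+r_jc_jUv,\qquad f_j\leftarrow f_j-c_j'v+c_j'Uv.$$

All these vectors stay free. The update subtracts $c_j(I-r_jU)v$ from $e_j$, so at all times

$$y_j-\gamma_j(I-r_jU)^{-1}e_j\quad\text{is known.}\tag{2.5}$$

By (P), the Gram matrix of $f_1,\dots,f_m$ remains $I+o(1)$. Hence $\sum_j(c_j')^2\le1+o(1)$ at every forward step. Again by (P), such a step changes $\|e_j-f_j\|^2$, up to $o(1)$, by

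$$(r_jc_j-c_j')^2-(c_j-c_j')^2=2(1-r_j)c_jc_j'-(1-r_j^2)c_j^2\le\frac{1-r_j}{1+r_j}(c_j')^2.$$

Summing over $j$ and over the forward steps, we find that at termination

$$\sum_{j=1}^m\frac{1+r_j}{1-r_j}\|e_j-f_j\|^2\le q+o(1).\tag{2.6}$$

*Step 3: the final error.* Fix $j$. By (2.5),

$$y_j-\hat y_j=z_j+\gamma_j\sum_{k\ge1}r_j^kU^ke_j$$

with $z_j$ known. For the analysis, make one more forward step, with query $e_j$. Since $e_j$ is free, $Ue_j=\|e_j\|Uv+o(1)$, and $Uv$ is free in turn. Continue for a fixed number $n$ of steps, each time querying the last answer. By (P), the vectors $Ue_j,\dots,U^ne_j$ are, up to $o(1)$, orthogonal to each other and to $\operatorname{span}(z_j)$. Therefore

$$\|y_j-\hat y_j\|\ge\Big(r_j\sqrt{1-r_j^{2n}}-\frac{\gamma_jr_j^{n+1}}{1-r_j}\Big)\|e_j\|-o(1).$$

The bracket tends to $r_j$ as $n\to\infty$.

Choose $\zeta\in(0,1/2)$ with $(1/2-\zeta)^2\sum_j\frac{1+r_j}{1-r_j}>q$, and then choose $n$ large. On the event of success, $\|e_j\|\le1/2+\zeta+o(1)$ for all $j$. Since $\|f_j\|=1+o(1)$, this gives $\|e_j-f_j\|\ge1/2-\zeta-o(1)$. By (2.6), the probability of that event tends to zero. □

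We can now state the algorithm that attains (1.3). It treats each $\Lambda_i$ separately and refines the parameter grid only where the norm of the computed solutions changes.

**Algorithm 2.6** (Adaptive bisection on $\Lambda_i$, for $\varepsilon_i\le1$)

*Step 0.* Put $a=2^{-i}$ and $\rho=\varepsilon_i/4$. For $t=a$ and $t=2a$, start from $0$, apply $R_t$ exactly $\lceil\log_2\rho^{-2}\rceil$ times, and store the result at $t$. Let the partition consist of the single interval $[a,2a]$.

*Step 1.* While the partition contains an interval $J$ with $w_J>16$, computed from the stored points, split $J$ at its midpoint $s$. Start from the point stored at either endpoint, apply $R_s$ exactly $\lceil\log_2\sqrt{w_J}\,\rceil$ times, and store the result at $s$.

*Step 2.* For $t\in\Lambda_i$, return as $\hat u(t)$ the point stored at a grid value nearest to $t$.

At a common endpoint of two intervals $\Lambda_i$, we use the output with the smaller tolerance.

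## 3 Complexity results

**Theorem 3.1** *Let $\sigma\in\{1,1/2\}$, let $\mathcal I$ be a finite nonempty set of positive integers, and let $Q_\sigma$ be given by (1.3).*

(a) *If $0<\varepsilon_i\le1$ for all $i\in\mathcal I$, then Algorithm 2.6 meets all the tolerances with $O(Q_\sigma)$ evaluations in total, where the constant is absolute. Under (A$_2$), its output on $\Lambda_i$ also satisfies $g_t(\hat u(t))-\min g_t\le2^{-i-1}\varepsilon_i^2$.*

(b) *If $0<\varepsilon_i\le10^{-4}$ for all $i\in\mathcal I$, then $N_\sigma\ge Q_\sigma/240000$.*

*Proof* Write $Q=Q_\sigma$.

(a) By Lemma 2.3, the points of Step 0 are $\rho^2$-accurate, hence $\rho$-accurate. By Lemmas 2.3 and 2.4(b) and induction, every stored point is $\rho$-accurate. At termination, Lemma 2.4(b) bounds the distance by $4\rho=\varepsilon_i$ and the objective error by $7a\rho^2\le2^{-i-1}\varepsilon_i^2$.

It remains to count the evaluations. Put

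$$H_i:=\|u(2^{-i})\|^2-\|u(2^{1-i})\|^2.$$

Then $H_i\ge0$ and $\sum_iH_i\le1$. Fix $i$, and let $X=\sqrt{\max\{w_{[a,2a]},0\}}$. The points of Step 0 lie within $\rho^2$ of the path, so

$$X^2\le H_i/\rho^2+5.\tag{3.1}$$

Let $\mathcal J_k$ be the family of intervals of length $2^{-k}a$ that are split, and suppose that it has $n_k\ge1$ members. The rest of $[a,2a]$ consists of at most $2n_k$ intervals. Each has length at least $2^{-k}a$ and has stored points at both ends. By (2.2), the squared norm at the left end of each of these intervals, minus that at its right end, is at least $-2^{k+2}\rho^2$.

We telescope the squared norms across $[a,2a]$ and multiply by $2^{-k}\rho^{-2}$. Since $w_J>16$ for $J\in\mathcal J_k$, this gives

$$\sum_{J\in\mathcal J_k}w_J\le2^{-k}X^2+8n_k\le2^{-k}X^2+\frac12\sum_{J\in\mathcal J_k}w_J.$$

Thus $\sum_{J\in\mathcal J_k}w_J\le2^{1-k}X^2$. In particular, $\mathcal J_k$ is empty for large $k$, and the algorithm stops.

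Splitting $J$ takes at most $2w_J^{1/4}$ applications of the routine of Lemma 2.3. By Hölder's inequality with $n_k\le2^k$, and also by $w_J^{1/4}\le w_J$,

$$\sum_{J\in\mathcal J_k}w_J^{1/4}\le2\min\{(2^kX)^{1/2},\,2^{-k}X^2\}.$$

Use the first bound when $2^k\le X$ and the second otherwise. The sum over $k$ is $O(X)$. Adding Step 0 and using (3.1), we see that the cost of $\Lambda_i$ is

$$O\big(2^{\sigma i}\sqrt{H_i}/\varepsilon_i+2^{\sigma i}\ln(2/\varepsilon_i)\big).$$

By the Cauchy–Schwarz inequality, the first terms sum to $O(Q)$. For the second terms,

$$2^{\sigma i}\ln(2/\varepsilon_i)\le2\cdot2^{\sigma i}\varepsilon_i^{-1/2}\le2\cdot2^{\sigma i/2}Q^{1/2}.$$

These bounds grow geometrically and $2^{\sigma\max\mathcal I}\le Q$, so their sum is $O(Q)$ as well.

(b) We construct an operator whose path passes through multiples of the vectors (2.4), one after another. Identify $\mathcal H$ with $\mathbb R\times\ell^2$.

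*Step 1: the parameters.* Put

$$\omega_i:=\frac{4^{\sigma i}}{\varepsilon_i^2Q^2},\qquad m_i:=\Big\lfloor\frac{\sqrt{\omega_i}}{2400\,\varepsilon_i}\Big\rfloor,\qquad m:=\sum_{i\in\mathcal I}m_i.$$

Then $\sum_i\omega_i=1$. Moreover, $\sum_i2^{\sigma i}\le3.5\cdot2^{\sigma\max\mathcal I}\le3.5\cdot10^{-4}Q$, and so

$$\sum_im_i2^{\sigma i}\ge\frac Q{2400}-\sum_i2^{\sigma i}\ge\frac Q{15000}.\tag{3.2}$$

Divide $[7/8,1]$ into consecutive intervals of lengths $\omega_i/8$, in order of increasing $i$. In the interval with index $i$, take the $m_i$ interior points that divide it into equal parts. Together these points form a sequence $h_1<\dots<h_m$.

Let $a_i=1/(2^i+2)$. For $i\ge1$ we have $a_i\ge2^{-i-1}$ and $a_{i-1}\ge\frac43a_i$. In each of the disjoint intervals $[a_i,\frac76a_i]$, $i\in\mathcal I$, take $m_i$ interior points in the same way. Together they form a sequence $p_1>\dots>p_m$. The numbers $h_j$ and $p_j$ come from the same index $i=i(j)$.

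Add $h_{m+1}=1$ and $p_{m+1}=0$, and put

$$s_j:=h_j-2p_j,\qquad t_j:=p_j/s_j.$$

For $j\le m$ and $i=i(j)$, we have $p_j/h_j\in[a_i,a_{i-1}]\subset(0,1/3]$. Hence $s_j>0$. Since $t_j/(1+2t_j)=p_j/h_j$, it also follows that $t_j\in\Lambda_i$.

Choose affine functions $\ell_1,\dots,\ell_{m+1}$ on $\mathbb R$, with slopes $-p_j$, such that

$$\ell_{j+1}(h)-\ell_j(h)=(p_j-p_{j+1})\Big(h-\frac{h_j+h_{j+1}}2\Big).$$

For each $l$, the values $\ell_j(h_l)$ increase with $j$ up to $j=l$ and decrease afterwards. Let $l\le m$ and $i=i(l)$. The neighbors of $p_l$ are at distance at least $2^{-i}/(24m_i)$, and those of $h_l$ are at distance at least $\omega_i/(16m_i)$. Therefore

$$\ell_l(h_l)-\ell_j(h_l)\ge\frac{2^{-i}\omega_i}{768\,m_i^2}\ge7500\cdot2^{-i}\varepsilon_i^2,\quad\forall j\ne l.\tag{3.3}$$

*Step 2: the linear part.* Let $U$ be the random isometry of Section 2. For $j\le m$, define $r_j\in(0,1)$ and $\kappa_j$, together with an operator $M$, as follows:

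$$\begin{aligned}\sigma=1:&\quad M=\tfrac14(I-U),&&\frac{1-r_j}{4r_j}=t_j,&&\kappa_j=\frac{\gamma_j}{4r_j};\\ \sigma=\tfrac12:&\quad M=\tfrac18(I-U)(I-U^*),&&\frac{(1-r_j)^2}{8r_j}=t_j,&&\kappa_j=\frac{(1-r_j)\gamma_j}{8r_j}.\end{aligned}$$

In both cases $\langle Mz,z\rangle\ge2\|Mz\|^2$. In the first case this follows from $U^*U=I$. In the second, $M$ is positive semidefinite with norm at most $1/2$.

From (2.4) we have $U^*y_j=r_jy_j$ and $r_jUy_j=y_j-\gamma_jb_j$. So in both cases

$$(M+t_jI)y_j=\kappa_jb_j,\qquad\langle b_j,y_j\rangle=\gamma_j,\qquad\langle b_l,y_j\rangle=0\quad(l\le m,\ l\ne j).\tag{3.4}$$

We also claim that

$$r_j>\frac1{10},\qquad\kappa_j(\gamma_j+2\kappa_j)\le9t_j,\qquad\frac{1+r_j}{1-r_j}\ge(2t_j)^{-\sigma}.\tag{3.5}$$

To check this, drop the index and recall that $t\le1$. If $\sigma=1$, then $1/r=1+4t$, and

$$\kappa(\gamma+2\kappa)\le\tfrac38(r^{-2}-1)\le9t,\qquad\frac{1+r}{1-r}=1+\frac1{2t}.$$

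If $\sigma=1/2$, then $r+1/r=2+8t\le10$, and

$$\kappa(\gamma+2\kappa)=t(1+r)+\frac{t\gamma^2}{4r}\le\frac92t,\qquad\Big(\frac{1+r}{1-r}\Big)^2=1+\frac1{2t}.$$

*Step 3: the operator.* Put $\phi_j=20\varepsilon_{i(j)}$ for $j\le m$. Set $\phi_{m+1}=\kappa_{m+1}=0$ and $y_{m+1}=0$. Define

$$\Psi(h,z):=\max_{1\le j\le m+1}\{\ell_j(h)-\phi_j\kappa_j\langle b_j,z\rangle\},\qquad\Phi(x):=\min_{x'\in\mathcal H}\Big\{\Psi(x')+\frac14\|x-x'\|^2\Big\}.$$

Smoothing a maximum of affine functions is a familiar device (see [18]). The function $\Phi$ is convex and does not depend on $U$. By the standard properties of the Moreau envelope, $\nabla\Phi$ is 2-inverse strongly monotone, and

$$v\in\partial\Psi(x')\quad\Longrightarrow\quad\nabla\Phi(x'+2v)=v.\tag{3.6}$$

Let

$$G(s,z):=\nabla\Phi(s,z)+(0,Mz).$$

A sum of two 2-inverse strongly monotone operators is 1-inverse strongly monotone. For $\sigma=1/2$, $G$ is the gradient of the convex function $g(s,z)=\Phi(s,z)+\frac1{16}\|(I-U^*)z\|^2$.

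Consider the point $x_l'=(h_l,\phi_l(y_l+2\kappa_lb_l))$. By (3.4), each piece $j\ne l$ of $\Psi$ takes the value $\ell_j(h_l)$ there. For $l\le m$ and $i=i(l)$, piece $l$ takes the value

$$\ell_l(h_l)-\phi_l^2\kappa_l(\gamma_l+2\kappa_l)\ge\ell_l(h_l)-7200\cdot2^{-i}\varepsilon_i^2,$$

where we used (3.5) and $t_l\le2^{1-i}$. By (3.3), piece $l$ is maximal at $x_l'$. This also holds for $l=m+1$, since $\ell_{m+1}(1)\ge\ell_j(1)$ for all $j$.

Apply (3.6) with $v=(-p_l,-\phi_l\kappa_lb_l)$. Then $x_l'+2v=(s_l,\phi_ly_l)$, and (3.4) gives

$$G(s_l,\phi_ly_l)=-t_l\,(s_l,\phi_ly_l),\qquad1\le l\le m+1.$$

For $l=m+1$ this says that $G(1,0)=0$, so (A$_1$) holds for every realization of $U$. For $l\le m$ it says that

$$u(t_l)=(s_l,\phi_ly_l).\tag{3.7}$$

*Step 4: the reduction.* Suppose that a method as in Definition 2.1 succeeds with $q$ queries. Each query, including the function value when $\sigma=1/2$, can be answered with one product with $U$ and at most one product with $U^*$.

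Let $\hat y_l$ be the second component of $\hat u(t_l)$ divided by $\phi_l$. By (3.7) and (3.5), for every $d$ we have, with probability at least $1/2$,

$$\|\hat y_l-y_l\|\le\frac1{20}<\frac{r_l}2,\quad\forall l\le m.$$

Lemma 2.5, together with (3.5) and (3.2), now yields

$$q\ge\frac14\sum_{l=1}^m(2t_l)^{-\sigma}\ge\frac1{16}\sum_{i\in\mathcal I}m_i2^{\sigma i}\ge\frac Q{240000}.\qquad\square$$

**Remark 3.2** Part (b) also holds in every sufficiently large finite dimension, depending on $\mathcal I$ and the tolerances. For $q<Q/240000$, fix $d$ so that the probability in Lemma 2.5 is below $1/2$ for all procedures. Let $P$ be the projection onto $\mathbb R\times\operatorname{span}(b_1,\dots,b_n)$. The restriction of $PG$ to this subspace belongs to the same class as $G$. By Property 2.2(b), its path differs from $u(t_l)$ at $t_l$ by at most $(1+1/t_l)\|(I-P)u(t_l)\|$. This tends to zero as $n\to\infty$, uniformly in $U$, because $U^kb_l\in\operatorname{span}(b_1,\dots,b_{d+km})$. The strict inequality in Step 4 absorbs the difference.

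We now return to scheme (1.1). In our setting it reads $x^{k+1}=(1-\alpha_k)(x^k-G(x^k))$. Property 2.2(a) and (c) give (1.2) in the form

$$\|x^{k+1}-\xi^{k+1}\|\le(1-\alpha_k)\|x^k-\xi^k\|+\alpha_k\delta_k.\tag{3.8}$$

**Corollary 3.3** *Let $0<a\le1/2$ and $0<\varepsilon\le10^{-4}$. The optimal number of evaluations for approximating $u$ within $\varepsilon$ on $[a,1]$ is $\Theta(a^{-\sigma}/\varepsilon)$. For $\sigma=1$, this order is attained by (1.1) with $x^1=0$ and $1/\alpha_k=1+k\varepsilon/2$, which uses at most $2/(a\varepsilon)$ evaluations.*

*Proof* Let $n=\lfloor\log_2(1/a)\rfloor$. The interval $[a,1]$ contains $\Lambda_n$ and is covered by $\Lambda_1,\dots,\Lambda_{n+1}$. Theorem 3.1 gives the first assertion.

For the second, put $\delta=\varepsilon/2$, so that $t_k=1/(k\delta)$. Property 2.2(a) gives $\|x^1-\xi^1\|\le\delta$. By (3.8), $\|x^k-\xi^k\|\le\delta$ for all $k$. For $t\in[a,1]$, return $x^k$ with $k=\lceil1/(\delta t)\rceil$. By Property 2.2, $\|\xi^k-u(t)\|\le1-t_k/t\le1/k\le\delta$. Computing $x^k$ takes $k-1\le1/(\delta a)$ evaluations. □

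The next result treats the usual sequences satisfying the conditions of [1].

**Corollary 3.4** *Let $\alpha_k=(k+2)^{-\nu}$ with $0<\nu<1$, and let $K_i=\{k:t_k\in\Lambda_i\}$. There are positive constants $c_\nu,C_\nu$ with the following properties.*

(a) *For every $G$ satisfying (A$_1$), scheme (1.1) with $x^0=0$ has $\|x^k-\xi^k\|\le C_\nu\delta_k$ for all $k$.*

(b) *Take any method that produces its $k$th point $x^k$ from at most $k$ evaluations. For every sufficiently large $i$, there is a $G$ satisfying (A$_1$) for which, with probability greater than $1/2$,*

$$\max_{k\in K_i}\frac{\|x^k-\xi^k\|}{\delta_k}>c_\nu.$$

*Proof* All constants in this proof depend only on $\nu$. The sequence $\delta_k$ is decreasing, at most 1, and of order $(k+1)^{\nu-1}$. By (3.8), $\|x^k-\xi^k\|\le1$ for all $k$. Applying (3.8) again from the index $\lceil k/2\rceil$, we get

$$\|x^k-\xi^k\|\le\exp\Big(-\sum_{k/2\le l<k}\alpha_l\Big)+\delta_{\lceil k/2\rceil}=O(\delta_k).$$

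This proves (a).

For $k\in K_i$ and large $i$, we have $k=\Theta(2^{i/\nu})$ and $\delta_k=\Theta(2^{i-i/\nu})$. Every $t\in\Lambda_i$ lies within relative distance $O(2^{-i/\nu})$ of some $t_k$ with $k\in K_i$.

Suppose that, for every $G$, the maximum in (b) is at most $c\le1$ with probability at least $1/2$. By Property 2.2(c), $O(2^{i/\nu})$ evaluations then give the path on $\Lambda_i$ with a tolerance

$$\varepsilon_i=O\big((c+2^{-i})\,2^{i-i/\nu}\big).$$

This is below $10^{-4}$ for large $i$. Theorem 3.1(b) with $\mathcal I=\{i\}$ forces $c+2^{-i}$ to exceed a positive constant, which proves (b). □

Finally, we measure the error by the objective value, as in [10–12].

**Corollary 3.5** *Consider convex functions $g$ on $\mathcal H$ with a 1-Lipschitz gradient and a minimizer in the unit ball. The optimal number of first-order queries for producing, with probability at least $1/2$, a curve with*

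$$g_t(\hat u(t))-\min g_t\le\varepsilon,\quad\forall t\in[0,1],$$

*is*

$$\Theta\Big(\sqrt{\frac{\ln(1/\varepsilon)}{\varepsilon}}\Big)\quad\text{as }\varepsilon\to0.$$

*A deterministic method attains this order.*

*Proof* By the Baillon–Haddad theorem, these are exactly the functions whose gradients satisfy (A$_1$)–(A$_2$).

By strong convexity, such a curve is within $\varepsilon_i=\sqrt{2^{i+1}\varepsilon}$ of $u$ on $\Lambda_i$. Let $\mathcal I=\{i\ge1:\varepsilon_i\le10^{-4}\}$. Then $|\mathcal I|=\log_2(1/\varepsilon)+O(1)$ and $Q_{1/2}=\sqrt{|\mathcal I|/(2\varepsilon)}$. Theorem 3.1(b) gives the lower bound.

For the upper bound, choose $n$ with $2^{n-1}\varepsilon\le1<2^n\varepsilon$. Apply Theorem 3.1(a) with $\varepsilon_i=\sqrt{2^{i-1}\varepsilon}$ for $1\le i\le n$. With $O(\sqrt{n/\varepsilon})$ evaluations, it gives objective error at most $\varepsilon/4$ on $[a,1]$, where $a=2^{-n}<\varepsilon$. For $0\le t<a$, return $\hat u(a)$. Then

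$$g_t(\hat u(a))\le g_a(\hat u(a))\le\min g_a+\frac\varepsilon4\le\min g+\frac a2+\frac\varepsilon4\le\min g_t+\varepsilon.\qquad\square$$

Minimizing $g$ alone to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ queries [7, 8]. Solving all the regularized problems therefore costs an additional factor of exact order $\sqrt{\ln(1/\varepsilon)}$.

The lower bounds above concern approximation of the path, not the distance of a single iterate to $x^*$. They apply to the general problem of [1], which contains our setting. The matching upper bound has been proved here only for $F(x)=x$ and $C=\mathcal H$.
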